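# Why strengthening gap junctions may switch propagation on and off infinitely often

Claude

*Autonomous unpublished manuscript*

**Abstract.** Action potentials (APs) can travel from cell to cell through gap junctions. Experiments, and theory for regularly branching networks, suggest that they do so in a single window of gap junction conductances. We ask which sets of conductances can occur when the branching is irregular. Our model has identical cubic bistable cells, a threshold below half the peak voltage, no recovery current, and one cell held at the peak voltage. We prove that there is a number $g_0$, depending only on the threshold, with the following property. Every closed subset of $[g_0,\infty)$ is exactly the set of conductances $g\ge g_0$ at which the AP propagates through some infinite tree with identical junctions and at most three neighbors per cell. When non-integer branching ratios are allowed, we answer the question completely in this range: a subset of $[g_0,\infty)$ is the set of blocking conductances $g\ge g_0$ of some network if and only if it has at most countably many connected components.

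## 1. Introduction

In the heart and in parts of the nervous system, a firing cell excites its neighbors through gap junctions. The junctions that deliver current to a cell also drain current from it, so stronger coupling need not help. An AP can fail where a narrow strand opens into a large piece of tissue, and partially uncoupling the cells can restore conduction [16].

Munro Krull and Börgers [14] explained this with a one-variable cell model. For a tree in which every cell has $k$ downstream neighbors, they showed that propagation fails when the conductance $g$ is too small or too large, and that there is an ideal conductance in between. They also pointed out that real networks are heterogeneous, and that cells several steps downstream may matter. Pinning and reversal of fronts on fully coupled regular trees were studied in [7, 8, 11, 17], following Keener's work on chains [10]. Hupkes, Stehlík, Švígler and Yu [9] recently treated periodic trees. In the reversal scenario described in these papers, the excited state is pinned, advances, is pinned again, and finally retreats as $g$ grows.

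A second line of work concerns isolated obstacles in continuous cables. Pauwelussen [15] found the exact criterion for block at an abrupt change of the cable, and Matano and Jimbo [13] treat general junctions. Lewis and Keener [12] related the onset of block to a fold of steady states. There are also related constructions for other equations. Ding, Liang and Xu [3] choose a periodic reaction term so that the positions of stationary fronts form a Cantor set. In a nonlocal free boundary problem, spreading and vanishing can alternate infinitely often as the spatial period varies [18].

We keep the cubic cell model fixed, with threshold below half the peak voltage, and ask which sets of conductances can be produced by the wiring alone. We know of no earlier answer. We show that the blocking conductances always form a set with at most countably many components (Theorem 2.2). Above some conductance $g_0$ there is no other restriction, provided that branching ratios may be non-integers as in [14] (Theorem 4.2). Ordinary trees, with identical junctions and at most three neighbors per cell, already realize every closed subset of $[g_0,\infty)$ as their set of propagating conductances in that range (Theorem 4.3). Finite trees can switch between propagation and block arbitrarily many times (Corollary 4.4).

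## 2. Propagation through a network

### 2.1. Model

Each cell has the firing current
$$F(v)=v(v-a)(1-v),\qquad 0<a<\tfrac12 .$$
The threshold $a$, called $v_T$ in [14], is fixed throughout.

A *network* is an infinite, connected, locally finite graph with a root $o$ and a weight $c_{xy}>0$ for each ordered pair of neighbors. We require $\sup_x\sum_y c_{xy}<\infty$. The root is held at $v_o=1$. All other cells start at $0$ and obey
$$\frac{dv_x}{dt}=F(v_x)+g\sum_y c_{xy}(v_y-v_x). \tag{2.1}$$
Identical junctions correspond to $c_{xy}\equiv1$. The collapsed tree of [14] has weight $1$ toward the upstream cell and a real weight $k$ toward the downstream cell. Unlike the analysis in [14], ours does not hold downstream cells at rest.

A *supersolution* is a vector with entries in $[0,1]$, equal to $1$ at the root, at which the right-hand side of (2.1) is nonpositive for all $x\neq o$. By the comparison principle, $v(t)$ increases to an equilibrium $v^\infty$ that lies below every supersolution. We write $|x|$ for the distance from $x$ to the root.

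**Definition 2.1.** There is *complete propagation* if $v^\infty\equiv1$. There is *block* if $v_x^\infty\to0$ as $|x|\to\infty$. The *block set* of the network is the set of $g>0$ for which there is block.

### 2.2. The block set has countably many components

**Theorem 2.2.** *The block set of any network is a countable union of compact intervals, where a point counts as an interval. Equivalently, it has at most countably many connected components.*

*Proof.* Choose $\rho,\gamma>0$ with $F'\le-\gamma$ on $[0,\rho]$. Let $B_N$ be the set of $g\in[1/N,N]$ for which there is an equilibrium with values in $[0,1]$ and with $v_x\le\rho$ for $|x|\ge N$. Every blocking conductance lies in some $B_N$. Conversely, such an equilibrium satisfies
$$\Big(\gamma+g\sum_y c_{xy}\Big)v_x\le g\sum_y c_{xy}v_y\qquad(|x|\ge N).$$
It therefore decays exponentially in $|x|$, and so does $v^\infty$. Hence the block set is $\bigcup_N B_N$.

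Prescribe $g$, and values in $[0,\rho]$ on the finite set $|x|=N$. By comparison with the constants $0$ and $\rho$, the equilibrium equations for $|x|>N$ have a solution with values in $[0,\rho]$. Since $F'\le-\gamma$, the linearized equations are uniformly diagonally dominant, hence invertible on $\ell^\infty$. The same holds for the equations satisfied by the difference of two solutions. So the solution is unique and continuous in the data. By the implicit function theorem, it is locally the restriction of an analytic function of the data.

The remaining equations thus define a compact semianalytic set in the finitely many variables $g$ and $(v_x)_{|x|\le N}$. Such a set has finitely many connected components [2, §2]. Its projection $B_N$ is a finite union of compact intervals. ∎

### 2.3. Combs

Let
$$W(v)=\int_0^vF,\qquad A_-=-W(a),\qquad A_+=W(1)-W(a),\qquad M=A_+/A_- .$$
Since $a<1/2$, we have $M>1$. We fix an integer $n\ge M$.

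A *comb* has a spine of cells $0,1,2,\dots$, with root $0$. A *tooth*, which is a chain of $n$ cells, is attached by one end to each spine cell $j\ge1$. The weight from spine cell $j$ to its tooth is $w_j\in[0,1]$, and all other weights are $1$. If $w_j=0$, the tooth is omitted. In the language of [14], spine cell $j$ has branching ratio $k_j=1+w_j$. If all $w_j\in\{0,1\}$, the comb is an ordinary tree with identical junctions and at most three neighbors per cell.

Put $\epsilon=1/g$. A tooth attached to a cell at voltage $v$ is in equilibrium exactly when its voltages satisfy
$$y_i=v+\epsilon\sum_{l=1}^n\min(i,l)F(y_l),\qquad 1\le i\le n .$$
For complex $|v|\le2$ and $|\epsilon|\le\epsilon_0$, with $\epsilon_0$ small, the right-hand side is a contraction of $\{|y_i|\le3\}$. For $v\in[0,1]$ and $\epsilon>0$, its fixed point is the unique equilibrium of the tooth in $[0,1]^n$.

The tooth supplies the current $T(v,\epsilon)=\sum_lF(y_l)$. This function is holomorphic, equals $nF(v)$ when $\epsilon=0$, and vanishes at $v=0,a,1$. Therefore
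$$T(v,\epsilon)=F(v)\,\big(n+O(\epsilon)\big), \tag{2.2}$$
with a holomorphic second factor. We take $\epsilon_0$ so small that this factor is positive for real arguments. The equilibrium equations on the spine are
$$g(v_{j+1}-2v_j+v_{j-1})+F(v_j)+w_jT(v_j,1/g)=0. \tag{2.3}$$

**Lemma 2.3.** *In a comb with $g\ge1/\epsilon_0$, there is either complete propagation or block. In case of block, the spine voltages $v_j^\infty$ are nonincreasing in $j$.*

*Proof.* Write $v=v^\infty$. If $v_j>a$ for all $j$, then $(v_j)$ is concave by (2.3). Being bounded, it is nondecreasing, so $v\equiv1$.

Otherwise let $J$ be the first index with $v_J\le a$. Replacing $v$ by $\min(v,v_J)$ on the spine cells $j>J$ and their teeth gives a supersolution. Hence $v_j\le v_J$ for $j\ge J$. From $J$ on, the sequence is convex and bounded, so it decreases to a zero of $F$. If that zero were $a$, then $v_j=a$ for $j\geq J$, and (2.3) would give $v_{J-1}=a$, a contradiction. So the spine voltages tend to $0$, and the tooth voltages do too. Up to $J$, the sequence is concave with $v_1\le v_0$, hence nonincreasing. ∎

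## 3. Propagation past a single obstacle

We now build a stretch of comb that blocks on a short prescribed interval of conductances.

### 3.1. Discrete and continuous media

A *medium* is a triple $\omega=(h,\xi,w)$. It consists of a mesh $h\in[0,1]$, a root position $\xi\in[-\infty,0]$, and a measurable function $w:\mathbb R\to[0,1]$. If $h>0$, we require that $\xi\in h\mathbb Z\cup\{-\infty\}$ and that $w$ equal a constant $w_j$ on each interval $[jh,(j+1)h)$. We call $m=1+nw$ the *density*. Media converge when $h$ and $\xi$ converge and $w$ converges weak-$*$ in $L^\infty$. The space of media is compact and metrizable.

Let $\lambda_h=h\sum_j\delta_{jh}$ for $h>0$, and let $\lambda_0$ be Lebesgue measure. We consider
$$u''+z^2\big[F(u)+w\,T(u,z^2h^2)\big]\lambda_h=0\quad\text{on }(\xi,\infty). \tag{3.1}$$
For $h>0$, this is (2.3) for the piecewise linear function with $u(jh)=v_j$, at the conductance
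$$g=1/(zh)^2 .$$
For $h=0$, it is $u''+z^2mF(u)=0$. For $z>0$, a *front* is a nonincreasing solution with limits $1$ at $\xi$ and $0$ at $+\infty$.

We will often pass to limits in (3.1). If $|u|\le2$ and $z$ is bounded, the measure $u''$ has total variation at most $C(|I|+h)$ on any interval $I$. Such solutions are therefore uniformly Lipschitz on intervals of length at least $1$. When the media and the values of $z$ converge, a subsequence of the solutions converges locally uniformly to a solution of the limiting equation.

One-sided derivatives at $0$ converge as well. If the limiting mesh is positive, they are difference quotients. If it is zero, we use that they are within $C(y+h)$ of difference quotients over length $y$.

**Lemma 3.1.** *If a medium with $h=0$ and $m_1\le m\le m_2$ has a front, then $m_2\ge Mm_1$.*

*Proof.* Multiplying (3.1) by $u'$ and integrating gives
$$\tfrac12u'(\xi)^2+z^2\int_\xi^\infty mF(u)\,|u'|\,dx=0, \tag{3.2}$$
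where $u'(-\infty)=0$. The integral is at least $m_1A_+-m_2A_-$. ∎

### 3.2. The critical step

Let $\omega_*$ be the medium with $h=0$, $\xi=-\infty$, and density $1$ for $x<0$ and $M$ for $x\ge0$. This is the borderline case of Pauwelussen's criterion [15]; see also [13, Theorem 2.13]. For $z=1$ it has a front $U$, given by $U(0)=a$ and
$$\tfrac12U'^2=W(1)-W(U)\quad(x\le0),\qquad \tfrac12U'^2=-MW(U)\quad(x\ge0).$$
For $x>0$ we put $Q=F(U)U'$. Then $Q>0$ and $\int_0^\infty Q=A_-$.

Near $\omega_*$, block is decided by one number $\mu$. It is the least current that must be withdrawn at $x=0$ to hold the AP there.

**Proposition 3.2.** *There are an open neighborhood $\mathcal N$ of $\omega_*$, a small open disc $D\subset\mathbb C$ centered at $1$, numbers $X,d>0$, and a continuous function $\mu$ on $D\times\mathcal N$, holomorphic in $z$ and real for real $z$, with the following properties.*

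1. *For real $z$ there is a function $u$ with values in $[0,1]$, and with limits $1$ at $\xi$ and $0$ at $+\infty$, for which the left-hand side of (3.1) equals $\mu(z,\omega)\delta_0$.*
2. *If $z$ is real and there is a front within $d$ of $U$ on $[-X,X]$, then $\mu(z,\omega)\le0$.*
3. *Add to $w$ a small linear combination of finitely many bounded functions supported in $[0,\infty)$, constant on mesh intervals if $h>0$. Then $\mu$ is jointly analytic in $z$ and the coefficients. Its derivative in the direction $\chi$ is $\int\chi K\,d\lambda_h$, where $K(x)=K(x;z,\omega)$ is locally Lipschitz in $x$, holomorphic in $z$, and real for real $z$.*
4. *For $\omega=\omega_*$ and real $z$, we have $\mu=0$ and $K(x)=-nz^2Q(zx)/|U'(0)|$.*

The proof is a shooting argument, given in the appendix.

### 3.3. An obstacle that blocks at only one conductance

We make the step slightly smaller than critical, and add a bump of extra density some distance downstream. Consider an AP that has reached the step. For small $g$, the bump is still at rest and draws almost no current. For large $g$, it is near threshold, where $F$ vanishes, so again it draws almost no current. It matters only for intermediate $g$.

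Its effect will be measured by
$$b(y)=\int_y^{2y}Q=W(U(2y))-W(U(y)).$$
We first show that $b$ has a single, nondegenerate maximum. Factor $W(v)=-\frac14v^2(\beta_1-v)(\beta_2-v)$, where $a<\beta_1<1<\beta_2$. For $x>0$,
$$\frac{U'}U=-\sqrt{\tfrac M2(\beta_1-U)(\beta_2-U)},\qquad Q=U^2(a-U)(1-U)\sqrt{\tfrac M2(\beta_1-U)(\beta_2-U)} .$$
The first formula shows that $U$ is log-concave. Since $U''>0$, the functions $a-U$, $1-U$ and $\beta_i-U$ are positive and concave. So $Q$ is log-concave, and $\Lambda=Q'/Q$ is nonincreasing.

At a critical point of $b$ we have $2Q(2y)=Q(y)$. This forces $\Lambda(2y)<0$, and then
$$b''(y)=Q(y)\,[\,2\Lambda(2y)-\Lambda(y)\,]<0 .$$
Also, $b$ is positive and tends to $0$ at $0$ and at $\infty$. Hence it has exactly one critical point $r$, and this is a nondegenerate global maximum.

**Proposition 3.3.** *There are a real $z_G\in D$ and numbers $M_1,M_2$ with*
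$$1<M_1<M,\qquad M_1<M_2<\min(MM_1,\,n+1),$$
*such that the medium $\omega_G=(0,-\infty,w_G)$ with density*
$$m_G(x)=\begin{cases}1,&x<0,\\ M_2,& r\le x<2r,\\ M_1,&\text{otherwise}\end{cases}$$
*lies in $\mathcal N$ and has the following properties.*

1. *At $(z_G,\omega_G)$ we have $\mu=\mu_z=0$ and $\mu_{zz}>0$.*
2. *If $\omega_G$ has a front for some $z>0$, then $z=z_G$, and the front is within $d/2$ of $U$.*

*Proof.* Put $M_1=M-\eta t$ and $M_2=M_1+\eta$. By Proposition 3.2(3) and (4), $\Psi(z,t,\eta)=\mu/\eta$ extends analytically to $\eta=0$, with
$$\Psi(z,t,0)=\frac z{|U'(0)|}\,\big(tA_--b(rz)\big).$$
Let $t_0=b(r)/A_-$. At $(1,t_0,0)$ we have $\Psi=\Psi_z=0$, $\Psi_t>0$ and $\Psi_{zz}>0$. The implicit function theorem gives $t(\eta)\to t_0$ and $z(\eta)\to1$ at which $\Psi=\Psi_z=0$. Take $t=t(\eta)$. For small $\eta>0$, the function $\mu$ is strictly convex on a fixed real neighborhood of $z=1$, and positive there except at $z(\eta)$. Assertion 1 holds with $z_G=z(\eta)$, and so do the inequalities for $M_1,M_2$.

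For assertion 2, consider any sequence of fronts $u$ with $\eta\to0$ and arbitrary $z>0$. Put $\tilde u(x)=u(x/z)$. Since $W(1)=(M-1)A_-$, identity (3.2) becomes
$$\eta\,\big[W(\tilde u(2rz))-W(\tilde u(rz))\big]=\eta tA_-+(M_1-1)\big[W(\tilde u(0))-W(a)\big]. \tag{3.3}$$
The last bracket is nonnegative and $O(\eta)$, so $\tilde u(0)\to a$. The energy relation on $x<0$ then gives $\tilde u'(0)\to U'(0)$.

The functions $\tilde u$ solve $\tilde u''+m_G(x/z)F(\tilde u)=0$, and the coefficients converge uniformly to the density of $\omega_*$. Hence $\tilde u\to U$ locally uniformly, and by monotonicity uniformly. Dividing (3.3) by $\eta$ gives $b(rz)\ge b(r)-o(1)$. Therefore $z\to1$ and $u\to U$ uniformly.

For late terms of the sequence, Proposition 3.2(2) gives $\mu\le0$, so $z=z(\eta)$. Thus assertion 2 holds for all sufficiently small $\eta$. ∎

We fix this medium and call it the *gate*. We also fix a compact interval $Z\subset D$ centered at $z_G$, and a neighborhood $\mathcal N_G\subset\mathcal N$ of $\omega_G$, such that
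$$\mu_{zz}>0\quad\text{on }Z\times\mathcal N_G. \tag{3.4}$$

**Definition 3.4.** A word $(w_j)$ with entries in $[0,1]$, indexed by a finite or infinite interval of integers, is a *$\theta$-copy* of the gate with mesh $h$ if $0<h\le\theta$ and
$$\Big|\sum_{j\in I}\big(w_j-w_G(jh)\big)\Big|\le3+\theta|I|$$
for every finite subinterval $I$.

We regard a copy indexed by $\mathbb Z$ as a medium with $\xi=-\infty$. These media converge to $\omega_G$ as $\theta\to0$.

### 3.4. The blocking conductances can be prescribed

We will adjust the gate by changing weights far downstream. The next lemma, proved in the appendix, describes their effect. Let $\kappa=\sqrt{aM_1}$.

**Lemma 3.5.** *For every $\varepsilon>0$ there are $R>2r$ and $\theta_1>0$ with the following property. For $\omega_G$ and for every $\theta_1$-copy indexed by $\mathbb Z$, and for all $z\in D$, the function $K$ has no zero on $[R,\infty)$, and $|K'/K+2\kappa z|\le\varepsilon$ almost everywhere there.*

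For real $\zeta_1,\zeta_2$ near $z_G$ and $f$ holomorphic on $D$, put
$$\mathcal Jf=\Big(f(\zeta_1),\ \frac{f(\zeta_2)-f(\zeta_1)}{\zeta_2-\zeta_1}\Big),$$
where the second entry means $f'(\zeta_1)$ if $\zeta_1=\zeta_2$. Cauchy's formula gives $|\mathcal Jf|\le C\sup_D|f|$. The condition $\mathcal Jf=0$ is unchanged when $f$ is divided by a holomorphic function without zeros. By (3.4), for $\omega\in\mathcal N_G$,
$$\mathcal J\mu(\cdot,\omega)=0\ \Longrightarrow\ \{z\in Z:\mu(z,\omega)\le0\}\text{ is the closed interval with endpoints }\zeta_1,\zeta_2. \tag{3.5}$$

Consider a medium as in Lemma 3.5. Put $\ell=1$ if $h=0$, and $\ell=h\lceil1/h\rceil$ otherwise. For $x_0\ge R$ and $i=0,1,2$, define
$$S_i(z)=\frac1{K(x_0)}\int_{[x_0+i\ell,\;x_0+(i+1)\ell)}K\,d\lambda_h .$$
On $D$, this function is within $C(\varepsilon+h)$ of $E_i(z)=\int_i^{i+1}e^{-2\kappa zy}\,dy$. The vectors $\mathcal JE_i$ and $\mathcal JE_{i+1}$ are linearly independent, because $E_{i+1}/E_i=e^{-2\kappa z}$ has nonzero derivative on the real axis. We can therefore fix $\varepsilon$, $R$ and $\theta_1$ so that
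$$(\mathcal JS_0,\mathcal JS_1)\ \text{ and }\ (\mathcal JS_1,\mathcal JS_2)\ \text{ are matrices with uniformly bounded inverses.} \tag{3.6}$$
The bound is uniform over these media, over $x_0\ge R$, and over $\zeta_1,\zeta_2$ near $z_G$.

For small $\tau\in\mathbb R^2$, let $\omega_\tau$ be the gate with weight function
$$w_\tau=w_G+\tau_1\mathbf 1_{[R,R+1)}+\tau_2\mathbf 1_{[R+1,R+2)} .$$
Let $\Gamma(\tau)=(\mu,\mu_z)(z_G,\omega_\tau)$. Then $\Gamma(0)=0$, and the Jacobian $\Gamma'(0)$ is invertible by (3.6). So, for all small $\alpha>0$, the map $\tau\mapsto\tau-\Gamma'(0)^{-1}\Gamma(\tau)$ takes the square $\Sigma_\alpha=[-\alpha,\alpha]^2$ into $\Sigma_{\alpha/2}$. Continuity of $\mu$ and compactness of the square give the following result.

**Lemma 3.6.** *Let $\alpha>0$ be sufficiently small and $\tau\in\Sigma_\alpha$. If $\omega$ is close enough to $\omega_\tau$, and $\zeta_1,\zeta_2$ are close enough to $z_G$, then*
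$$\tau-\Gamma'(0)^{-1}\mathcal J\mu(\cdot,\omega)\in\Sigma_\alpha .$$
*The required closeness depends on $\alpha$ but not on $\tau$.*

### 3.5. Fractional weights can be removed

We now round all weights to $0$ or $1$ while keeping the two equations $\mathcal J\mu=0$ exact. Rounding under exact constraints is an idea of Beck and Fiala [1]. The linear analogue of the next proposition is the simultaneous expansion of two numbers by one digit sequence, studied by Güntürk [5] and by Hare and Sidorov [6].

**Proposition 3.7.** *For every $\theta>0$ there are $h_1,d_1>0$ with the following property. If $0<h\le h_1$ and $\zeta_1,\zeta_2$ are within $d_1$ of $z_G$, there is a $\theta$-copy in $\{0,1\}^{\mathbb Z}$, with mesh $h$, for which $\mathcal J\mu=0$.*

*Proof.* Let $\bar w=(M_1-1)/n$. We may assume that $\theta<\min(\theta_1,\bar w,1-\bar w)$ and that all $\theta$-copies indexed by $\mathbb Z$ lie in $\mathcal N_G$.

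To *round* a finite word, we round its partial sums down and take differences. The result has entries $0$ and $1$, and the sum over any subinterval changes by less than $1$.

Set $w_j=0$ for $j<0$. For $0\le jh<R$, round the word $w_G(jh)$. Divide the remaining indices into consecutive blocks $I_1,I_2,\dots$ of $\lceil1/h\rceil$ indices each, and put $w_j=\bar w+\tau_i$ on $I_i$.

Initially take $\tau_i=0$ for $i\ge3$ and $\tau=(\tau_1,\tau_2)\in\Sigma_\alpha$, with a fixed small $\alpha\le\theta/4$. As $h\to0$, this medium approaches $\omega_\tau$ uniformly in $\tau$. For small $h_1,d_1$, Lemma 3.6 and Brouwer's theorem give a $\tau$ with $\mathcal J\mu=0$.

We round the blocks one at a time. At step $i$, let $e_j$, $j\in I_i$, be the changes needed to round $I_i$. Add $te_j$ to these weights as $t$ goes from $0$ to $1$, and let $\tau_{i+1}$ and $\tau_{i+2}$ vary with $t$.

An interval $I$ meets at most $h|I|+2$ blocks. So in every word produced this way, the sum in Definition 3.4 is bounded by
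$$3+\big(h+\sup_l|\tau_l|\big)|I| .$$
The word is therefore a $\theta$-copy as long as $h\le\theta/4$ and $\sup_l|\tau_l|\le3\theta/4$.

Let $x_0$ be the position of the first cell of $I_i$. By Proposition 3.2(3), after division by $K(x_0)$, the condition $\frac d{dt}\mathcal J\mu=0$ reads
$$\dot\tau_{i+1}\,\mathcal JS_1+\dot\tau_{i+2}\,\mathcal JS_2=-\mathcal J\Big(h\sum_{j\in I_i}e_j\frac{K(jh)}{K(x_0)}\Big). \tag{3.7}$$
The partial sums of the $e_j$ are bounded by $1$. By Lemma 3.5, $K/K(x_0)$ has uniformly bounded size and variation over the block. Summation by parts shows that the right-hand side of (3.7) is $O(h)$. By (3.6), equation (3.7) is a differential equation with analytic right-hand side, and
$$|\dot\tau_{i+1}|,\ |\dot\tau_{i+2}|\le Ch,$$
with $C$ independent of $i$ and $h$.

Each $\tau_l$ varies during at most two steps. Hence $|\tau_l|\le\theta/4+2Ch\le\theta/2$ for small $h_1$, and every step can be continued to $t=1$. As $i\to\infty$, the words converge entrywise to a $\theta$-copy in $\{0,1\}^{\mathbb Z}$. By continuity of $\mu$, the limit satisfies $\mathcal J\mu=0$. ∎

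## 4. Propagation through a comb

### 4.1. Gates in series

A *$\theta$-assembly* is a comb whose weights $w_1,w_2,\dots$ are a concatenation of infinitely many finite words. The $i$-th word must be a $\theta$-copy with some mesh $h_i$, indexed by $|j|\le L_i$, where $L_ih_i\ge1/\theta$.

Let $j_i$ be the spine cell at the center of the $i$-th word. Seen from that cell, the *whole* comb is a medium $\omega_i$, with mesh $h_i$, root position $-j_ih_i$, and weights $w_{j_i+j}$. (We set the weights at and before the root to $0$.) In this medium, the conductance $g$ corresponds to
$$z_i(g)=1/(h_i\sqrt g).$$

The meshes may differ by arbitrarily large factors. We must rule out that a gate blocks at the wrong scale, or that many gates block together.

**Proposition 4.1.** *There is $\theta>0$ such that the following holds for every $\theta$-assembly. All $\omega_i$ lie in $\mathcal N_G$. For $g\ge\theta^{-2}$, there is block if and only if*
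$$z_i(g)\in Z\quad\text{and}\quad\mu(z_i(g),\omega_i)\le0\qquad\text{for some }i. \tag{4.1}$$

*Proof.* As $\theta\to0$, the media $\omega_i$ approach $\omega_G$ uniformly over all assemblies and all $i$. This gives the first assertion.

Suppose (4.1) holds. Use the function in Proposition 3.2(1) for the spine voltages, and put the teeth in equilibrium. The result is a supersolution tending to $0$, so there is block.

For the converse, suppose there is a sequence of blocked $\theta$-assemblies with $\theta\to0$ and $g\ge\theta^{-2}$, none of which satisfies (4.1). We pass to subsequences freely.

*A limiting front.* Give the spine the mesh $g^{-1/2}$, and put the origin at the first spine cell with $v^\infty_j\le a/2$. By Lemma 2.3, we obtain fronts with $z=1$. They converge to a nonincreasing solution $u$, with $u(0)=a/2$, in a medium of mesh $0$.

The limit of $u$ at $+\infty$ is a zero of $F$, hence $0$. If the limiting root position $\xi$ is finite, then $u(\xi)=1$. Otherwise $u(-\infty)$ is $a$ or $1$. The value $a$ would make $u$ convex, bounded and nonconstant on $\mathbb R$, which is impossible. So $u$ is a front.

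*The limiting density.* Each word has at least $\theta^{-2}$ entries. Replace every weight by its ideal value $w_G((j-j_i)h_i)$. This changes the sum of $N$ consecutive weights by at most $3(\theta^2N+2)+\theta N$, so it does not change the limiting density $m$.

Write $z_i=z_i(g)$, and let $x_i$ be the position of the cell $j_i$. The $i$-th word extends at least $z_i/\theta$ to each side of $x_i$. Its *bump* consists of the cells in $[x_i+rz_i,\,x_i+2rz_i)$. These cells take up a length at most $(r+1)z_i$, and a fraction at most $(r+1)\theta$ of the word. Outside the bumps, the ideal density is at most $M_1$.

Suppose first that, for every bounded interval $I$, the largest $z_i$ among the bumps meeting $I$ tends to $0$. The words contained in $I$ contribute bumps of total length at most $(r+1)\theta|I|$, and at most two other words meet $I$. So the total length of the bumps in $I$ tends to $0$. Then $1\le m\le M_1<M$, contradicting Lemma 3.1.

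We can therefore choose $i$, along the sequence, so that the $i$-th bump meets a fixed bounded interval and $z_i\to z\in(0,\infty]$. Then
$$-2rz_i-O(1)\le x_i\le-rz_i+O(1),$$
so the $i$-th word eventually covers every bounded interval. If $z=\infty$, then $x_i\to-\infty$ and $M_1\le m\le M_2<MM_1$. This again contradicts Lemma 3.1.

Hence $z$ is finite, $x_i\to\bar x$, $\xi=-\infty$, and $m(x)=m_G((x-\bar x)/z)$. Thus $u(\bar x+zx)$ is a front of the gate. By Proposition 3.3, $z=z_G$ and this front is within $d/2$ of $U$.

For late terms of the sequence, $z_i\in Z$ and $\omega_i$ has a front within $d$ of $U$ on $[-X,X]$. Proposition 3.2(2) gives (4.1), a contradiction. ∎

The same limit argument, with $m\equiv1$, shows that the comb without teeth has complete propagation for all large $g$.

### 4.2. Which sets of conductances occur

We fix $\theta$ as in Proposition 4.1. The number $g_0\ge\max(\theta^{-2},1/\epsilon_0)$ will depend only on $a$. We take it large enough for both of the following theorems.

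**Theorem 4.2.** *For a set $B\subset[g_0,\infty)$, the following are equivalent.*

1. *$B$ is the intersection of $[g_0,\infty)$ with the block set of some network.*
2. *$B$ has at most countably many connected components.*
3. *There is a comb, with real branching ratios $k_j\in[1,2]$, that has block for every $g\in B$ and complete propagation for every other $g\ge g_0$.*

*Proof.* Clearly 3 implies 1, and 1 implies 2 by Theorem 2.2. Assume 2. If $B$ is empty, we use the comb without teeth.

Otherwise fix a small $\alpha\le\theta$ as in Lemma 3.6. Write $B=\bigcup_{i\ge1}[g_i^-,g_i^+]$, allowing points and repetitions. By subdividing, we can make all ratios $g_i^+/g_i^-$ as close to $1$ as we like. Put
$$h_i=1\big/\big(z_G\sqrt{g_i^-}\big),\qquad L_i=\lceil h_i^{-2}\rceil .$$
Let $\mathcal J_i$ be the operator $\mathcal J$ with $\zeta_1=z_i(g_i^-)=z_G$ and $\zeta_2=z_i(g_i^+)$.

Given a sequence $(\tau^1,\tau^2,\dots)\in\Sigma_\alpha^{\mathbb N}$, concatenate the words $\big(w_{\tau^i}(jh_i)\big)_{|j|\le L_i}$. For large $g_0$, the result is a $\theta$-assembly. Moreover, the distance from $\omega_i$ to $\omega_{\tau^i}$ tends to $0$ as $g_0\to\infty$, uniformly in $i$, in $B$, and in the sequence. By Lemma 3.6, the formulas
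$$\tau^i\mapsto\tau^i-\Gamma'(0)^{-1}\mathcal J_i\,\mu(\cdot,\omega_i),\qquad i\ge1,$$
define a map of $\Sigma_\alpha^{\mathbb N}$ into itself. It is continuous in the product topology, because each $\omega_i$ is.

By the Schauder–Tychonoff theorem, the map has a fixed point. There $\mathcal J_i\mu(\cdot,\omega_i)=0$ for all $i$ at once. By (3.5), the $i$-th condition in (4.1) holds exactly for $g\in[g_i^-,g_i^+]$. Proposition 4.1 and Lemma 2.3 complete the proof. ∎

For example, in the range $g\ge g_0$, some comb with real branching ratios conducts if and only if $g$ is irrational. On the other hand, no network is blocked exactly at the irrational $g$ in that range, or exactly on a Cantor set.

**Theorem 4.3.** *Let $P\subset[g_0,\infty)$ be closed. There is an infinite tree, with identical junctions and at most three neighbors per cell, that has complete propagation for every $g\in P$ and block for every other $g\ge g_0$.*

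*Proof.* Let $B=[g_0,\infty)\setminus P$. As before, we may assume that $B$ is nonempty. Take $h_1,d_1$ from Proposition 3.7, and assume $g_0\ge(z_Gh_1)^{-2}$.

Given $g_*\in B$, put $h=1/(z_G\sqrt{g_*})$ and $z(g)=1/(h\sqrt g)$. Choose $e\in(0,d_1]$ so small that $z_G\pm2e\in Z$, and that every $g\ge g_0$ with $|z(g)-z_G|<2e$ lies in $B$. Apply Proposition 3.7 with $\zeta_{1,2}=z_G\mp e$. By strict convexity,
$$\mu(z_G\pm e/2)<0<\mu(z_G\pm2e).$$
By continuity, there is $L\ge1/(\theta h)$ such that these four inequalities hold in *every* medium with mesh $h$, with $\xi<-Lh$, and with the same weights for $|j|\le L$. We keep only this finite word.

Suppose the word occurs in a $\theta$-assembly. By (3.4), its condition in (4.1) holds strictly when $|z(g)-z_G|<e/2$, and fails when $|z(g)-z_G|\ge2e$. So it holds on a neighborhood of $g_*$ that does not depend on the other words, and it holds nowhere on $P$.

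Countably many of these neighborhoods cover $B$. Concatenate the corresponding words, repeating words if there are only finitely many. Proposition 4.1 and Lemma 2.3 give the result. ∎

The set $P$ can be a single point, a Cantor set, or the set of primes above $g_0$.

### 4.3. Finite trees

Equation (2.1) and the limit $v^\infty$ also make sense on a finite tree.

**Corollary 4.4.** *Let $P_0,P_1\subset[g_0,\infty)$ be disjoint compact sets, and let $\varepsilon>0$. There is a finite tree, with identical junctions and at most three neighbors per cell, and with a cell $x$, such that $v^\infty\equiv1$ for all $g\in P_1$ and $v_x^\infty<\varepsilon$ for all $g\in P_0$.*

*Proof.* Take the comb of Theorem 4.3 with $P=P_1$. Delete the spine cells $j>N$ and their teeth, and let $x$ be spine cell $N$.

Let $g\in P_1$, and let $v$ be the limiting state of the finite tree. If some spine voltage is at most $a$, then $v_N\le a$, as in Lemma 2.3. Extending $v$ by the constant $v_N$ then gives a supersolution on the infinite comb, which contradicts complete propagation. So all spine voltages exceed $a$. With $v_{N+1}=v_N$, they form a concave, hence nondecreasing, sequence. Therefore $v\equiv1$.

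Let $g\in P_0$. Some $\mu(z_i(g),\omega_i)$ is negative, so the infinite comb has a supersolution that tends to $0$ and is not an equilibrium. Let it evolve under (2.1) for one unit of time. The time derivative solves a cooperative linear system on a connected graph. The new state therefore has a strictly negative right-hand side at every non-root cell, and it still tends to $0$.

Take $\rho,\gamma$ as in Theorem 2.2. Choose $J\ge2$ such that this state is below $\min(\rho,\varepsilon)/2$ on the spine cells $j\ge J$ and their teeth. Add a small constant $\delta>0$ on those cells. The right-hand side remains negative at the finitely many earlier cells, and is at most $-\gamma\delta$ at all the others.

This uniform inequality survives small changes of $g$. It also survives cutting the spine at any sufficiently large $N$, because the current across the cut tends to $0$. Hence $v_x^\infty<\varepsilon$ for all nearby conductances and all large $N$. By compactness, one $N$ works for all of $P_0$. ∎

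## 5. Discussion

Once the branching is irregular, the conductances that allow propagation need not form a single window. With identical cells and identical junctions, the wiring of a tree can select any closed set of sufficiently large conductances. Our trees have a single infinite pathway, so the separate windows do not come from alternative routes.

Block at an abrupt increase of load is familiar from cardiac tissue [4]. In our construction, what decides the outcome at such a point is a small group of cells about one space constant downstream. Changing $g$ changes the space constant, and with it the cells that matter. This gives a strong form of the suggestion in [14] that neighbors several steps away can affect propagation. All our trees have at most three neighbors per cell, so the highest connectivity does not predict their behavior.

The results have limits. The number $g_0$ comes from compactness arguments, and we have not estimated it. Some lower bound is necessary. For $g\le a^2/4$, the state with all non-root cells at $a/2$ is a supersolution on every comb, so no comb conducts. We do not know the smallest possible $g_0$. Our networks are designed for the purpose, and we make no claim about typical tissue or about cells with recovery currents.

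Finally, Theorem 4.2 uses non-integer branching ratios, while for ordinary trees we have realized all relatively open block sets. Proposition 3.7 uses infinitely many teeth to tune one gate exactly, and our argument does not do this for infinitely many gates at once. Whether ordinary trees realize every set in Theorem 4.2 remains open.

## Appendix. Constructing the holding current

*Proof of Proposition 3.2.* Put $\nu=(1+nw)\lambda_h$, and write (3.1) as $u''+f(u,x)\nu=0$. By (2.2), $f$ vanishes at $u=0$ and $u=1$, and $f_u=z^2F'(u)+O(h^2)$. Choose $\rho_1\in(0,1)$ so that, for complex $z$ near $1$ and small $h$,
$$|f_u+a|\le\frac a4\quad(|u|\le\rho_1),\qquad |f_u+1-a|\le\frac{1-a}4\quad(|u-1|\le\rho_1).$$
Fix $X\ge1$ with $U(X)<\rho_1$ and $1-U(-X)<\rho_1$. We consider only media with $\xi<-X-1$, and shrink $D$ and $\mathcal N$ as needed.

*The tails.* For bounded $\varphi$, the problem
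$$-\psi''+a\psi\nu=\varphi\nu\quad\text{on }(X,\infty),\qquad\psi(X)=\sigma,$$
has a unique bounded solution. The maximum principle gives $\|\psi\|_\infty\le\max(|\sigma|,\|\varphi\|_\infty/a)$. For $|\sigma|<\rho_1$, taking $\varphi=au+f(u,x)$ defines a contraction $u\mapsto\psi$ of the complex ball $\|u\|_\infty\le\rho_1$.

So (3.1) has exactly one solution in this ball with $u(X)=\sigma$, and it is holomorphic in $(\sigma,z)$. It is also holomorphic in the coefficients in assertion 3. To see this, keep $\nu$ fixed and include the perturbation in $f$. The same argument gives a unique solution within $\rho_1$ of $1$ on $(\xi,-X]$, with a prescribed value at $-X$, and with $u(\xi)=1$ if $\xi$ is finite.

We record a fact about bounded solutions of $\psi''=q\psi\nu$ on $(X,\infty)$, where $|q-a|\le a/2$. They satisfy
$$|\psi|''\ge\tfrac a2\,|\psi|\,\nu \tag{A.1}$$
as measures. So $|\psi|$ is convex and bounded, hence nonincreasing. Integrating (A.1) gives $\int|\psi|\,d\nu\le C\|\psi\|_\infty$. Thus $\psi$ tends to $0$ at a rate depending only on $\|\psi\|_\infty$, and so does $\psi'$. This applies to the right tail $u$ itself, with $q=-f(u,x)/u$. The analogous statement holds for $1-u$ on the left when $\xi=-\infty$.

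*Matching.* Continue both tails to $x=0$ by solving initial value problems. By uniqueness and the limit argument of Section 3.1, the resulting solutions and their one-sided derivatives at $0$ depend continuously on the boundary values, on $z$, and on $\omega$.

At $(z,\omega)=(1,\omega_*)$, the equation is autonomous on each half-line. The derivative of $u(0)$ with respect to $u(\pm X)$ at $U$ is therefore $U'(0)/U'(\pm X)\ne0$. By the implicit function theorem, we can parametrize both halves by a common value $s=u(0)$ near $a$. For the glued function, the left-hand side of (3.1) is $H\delta_0$, where
$$H(s,z,\omega)=u'(0+)-u'(0-)+z^2h\,\big[F(s)+w_0T(s,z^2h^2)\big].$$
The last term is absent if $h=0$. The function $H$ is continuous, and holomorphic in $(s,z)$.

For $\omega_*$, the energy relations give
$$H=z\Big(\sqrt{2(W(1)-W(s))}-\sqrt{-2MW(s)}\Big).$$
At $s=a$ we have $H=H_s=0$ and $H_{ss}=z(M-1)F'(a)/|U'(0)|$. For nearby $(z,\omega)$, the function $H$ thus has a unique critical point $s(z,\omega)$ near $a$. We define $\mu$ to be the critical value. For real $z$, it is the minimum of $H$ over a fixed real neighborhood of $a$.

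For assertion 1, take the glued function at $s=s(z,\omega)$. On $[-X,X]$ it is close to $U$, so it has values in $(0,1)$. In the tails, the bounds follow from the maximum principle, and the limits follow from (A.1).

For assertion 2, let $d$ be small. A front within $d$ of $U$ on $[-X,X]$ is monotone, so its tails lie in the two balls used above. It is therefore one of the glued functions, with $H=0$. Hence $\mu\le0$.

*The derivative.* On $x\ge0$, let $\phi=\partial u/\partial s$, and let $\dot u$ be the derivative of $u$ in the direction $\chi$ at fixed $s$. Both are bounded, with $\phi(0)=1$ and $\dot u(0)=0$. The linearized equations give
$$(\phi\dot u'-\phi'\dot u)'=-z^2\chi\,\phi\,T(u,z^2h^2)\,\lambda_h\quad\text{on }(0,\infty).$$
By (A.1), $\phi$ and $\phi'$ vanish at infinity. We integrate, add the derivative of the last term of $H$, and use $H_s=0$. This gives assertion 3 with
$$K(x)=z^2\phi(x)\,T(u(x),z^2h^2).$$
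For $\omega_*$ and real $z$, we have $u(x)=U(zx)$ and $\phi(x)=U'(zx)/U'(0)$. This gives assertion 4. ∎

*Proof of Lemma 3.5.* Let $\psi$ be $u$ or $\phi$. On $(X,\infty)$ it solves $\psi''=q\psi\nu$, with $q=-f(u,x)/u$ or $q=-f_u(u,x)$, respectively. So $|\psi|$ is nonincreasing there. A zero would force $\psi$ to vanish on a half-line, hence identically, contradicting $\psi(0)\ne0$.

Consider any sequence of the media in question with $\theta_1\to0$, together with points $x_0\to\infty$ and values of $z$ converging in $\overline D$. The functions $\psi(x_0+y)/\psi(x_0)$ are bounded by $1$ for $y\ge0$. On this half-line $u\to0$ uniformly, so $q\to az^2$ uniformly. By Definition 3.4, the shifted measures $\nu$ converge to $M_1\,dy$.

Every limit of these functions is a bounded solution of $\psi''=\kappa^2z^2\psi$ with value $1$ at $0$. It is therefore $e^{-\kappa zy}$. As in Section 3.1, the right derivatives at $0$ converge too.

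Thus $u'/u$ and $\phi'/\phi$ approach $-\kappa z$ uniformly as $R\to\infty$ and $\theta_1\to0$. Finally,
$$\frac{K'}K=\frac{\phi'}\phi+\frac{u'}u\cdot\frac{u\,T_v(u,z^2h^2)}{T(u,z^2h^2)} .$$
By (2.2), $T\ne0$ for small $u\neq0$, and the last factor tends to $1$. ∎
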